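# How Many Policies Serve Every User? A Threshold at Regret 1/4 in User-Oriented Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

User-oriented robust reinforcement learning trains a policy for one user's preference over good and bad environments. However, a provider must often train before meeting its users, whose preferences form an infinite-dimensional set. We therefore ask how many policies are needed so that every user finds a nearly optimal one among them. For returns in $[0,1]$, the answer changes at regret $1/4$. Regret $1/4+\delta$ takes $\tilde\Theta(\delta^{-1/2})$ policies in the worst case, with no dependence on the numbers of states, actions or environments. At regret $1/4$ and below, no bounded number suffices. Furthermore, offering the optimal policy for every robustness degree and every CVaR level can still leave regret arbitrarily close to $1/e$. Finally, for small regret $\epsilon$ and preferences bounded by $K$, the logarithm of the required number of policies is $\Theta(\epsilon^{-1}\log(1+\sqrt{\epsilon\log K}))$.

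## 1 Introduction

Reinforcement learning (RL) policies are often deployed in environments that differ from the training one, and users disagree about how much the unfavorable environments should count. You et al. [1] model this by the *User-Oriented Robustness (UOR)* metric. It ranks environments by a policy's return and weights the ranks by a preference function $W$. Their algorithms take $W$ as input and train a policy for it.

However, retraining for each user is expensive. A provider would rather train a small *portfolio* once and let each user choose from it. It is not clear that a small portfolio exists. For $n$ equally likely environments, the best previous bound we know for regret $\epsilon$ is $n^{O(1/\epsilon)}$ policies, which follows from work on ordered norms [3, 4]. Discretizing the environment parameter as in [1] makes $n$ exponential in its dimension.

A natural shortcut is to use the one-parameter family $W_k(u)=(k+1)(1-u)^k$ suggested in [1], and to train one policy for each robustness degree $k$. It is then important to know what users outside this family lose.

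We answer both questions. Our main idea is to hold elections in which policies are the candidates and return levels are the voters. Each level prefers the policy that is less likely to fall below it. We show that a short list of voting rules covers all users, and that each rule needs only a few winners.

Our contributions are as follows.

- We prove that $1/4$ is the exact threshold for portfolios of bounded size. The best regret that $m$ policies can guarantee is $1/4+\tilde\Theta(m^{-2})$.
- We prove that the corresponding threshold for tuning the conditional value at risk (CVaR) level, as in EPOpt [2], is exactly $1/e$. Tuning $k$ does no better.
- For small regret, we determine the logarithm of the portfolio size up to absolute constants. In particular, $n^{O(1/\epsilon)}$ improves to $(2+\epsilon\log n)^{O(1/\epsilon)}$.

## 2 Problem Statement

### 2.1 Preliminary

In a parameterized Markov decision process (PMDP), transitions and rewards depend on a hidden parameter $p\sim\mathbb D$, drawn once per trajectory. Let $J(\pi,p)$ be the expected discounted return of a policy $\pi\in\Pi$. Our upper bounds allow any policy class $\Pi$. Our lower bounds use all stochastic policies $\pi:\mathcal S\to\Delta(\mathcal A)$, as in [1].

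**Assumption 1.** The functions $J(\pi,\cdot)$ take values in $[0,1]$ and form a totally bounded set in the supremum norm.

Total boundedness is automatic with finitely many environments. It also holds when the parameter range is bounded and the returns are uniformly Lipschitz in $p$. Define
$$F_\pi(s)=\Pr_{p\sim\mathbb D}[J(\pi,p)<s],\qquad Q_\pi(u)=\max\{s\in[0,1]:F_\pi(s)\le u\}.$$
Thus $Q_\pi(u)\ge s$ if and only if $F_\pi(s)\le u$.

A *preference* $W$ is a probability distribution on $[0,1)$ consisting of a non-increasing density and possibly an atom at $0$. Its UOR metric is
$$\mathcal E_W(\pi)=\mathbb E[Q_\pi(U)],\qquad U\sim W. \tag{1}$$
This quantile form is derived in the appendix of [1]. It agrees with the ranking-function definition there when returns have no atoms, and it treats ties as the sorting steps of their algorithms do.

### 2.2 User-Oriented Portfolio

**Definition.** The *regret* of $\pi$ for $W$ is $\sup_{\pi'}\mathcal E_W(\pi')-\mathcal E_W(\pi)$. A set $X\subseteq\Pi$ is an *$\epsilon$-portfolio* if it contains, for every $W$, a policy of regret at most $\epsilon$.

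Let $M(\epsilon)$ be the supremum, over PMDPs satisfying Assumption 1, of the smallest size of an $\epsilon$-portfolio. Define $M_K(\epsilon)$ in the same way, using only preferences with no atom and with density at most $K$.

**Properties.** The uniform preference on $[0,\alpha)$ gives the CVaR at level $\alpha$,
$$C_\pi(\alpha)=\frac1\alpha\int_0^\alpha Q_\pi(u)\,du,\qquad C_\pi(0)=Q_\pi(0).$$
This function is continuous and non-decreasing in $\alpha$. Every preference is a mixture of these uniform ones. Hence there is a random level $A\in[0,1]$, depending only on $W$, such that
$$\mathcal E_W(\pi)=\mathbb E[C_\pi(A)]. \tag{2}$$
If $W\le K$, then $\mathbb E[1/A]=W(0+)\le K$.

## 3 Solutions for the Portfolio Problem

We present three constructions, each with a lower bound. All proofs are in the appendix.

### 3.1 Vote-Based Portfolio

#### Algorithm Design

A *rule* $(V,\mathcal G)$ consists of a finite set $V\subset[0,1]$ of return levels and a family $\mathcal G$ of winning subsets. We require that, for each $S\subseteq V$, at least one of $S$ and $V\setminus S$ is winning.

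Each level $v$ ranks policies by increasing $F_\pi(v)$, breaking ties in a fixed order. A policy $\pi'$ *beats* $\pi$ if the levels ranking $\pi'$ ahead of $\pi$ form a winning set. A set of policies is *dominating* if every policy outside it is beaten by a member.

> **Algorithm 1: Vote-Based Portfolio**
> 1. Choose a finite $\Pi_0\subseteq\Pi$ whose return functions form a $\delta$-net in the supremum norm.
> 2. Form the list of rules in Lemma 3, which depends only on $\delta$.
> 3. For each rule, take a smallest dominating set of $\Pi_0$.
> 4. Output the union of these sets.

To see where $1/4$ comes from, let $\pi$ be a user's favorite policy and let $Z=Q_\pi(U)$. A policy that wins the levels in $S$ gives this user at least the expectation of $Z$ rounded down to $S$. Suppose $S$ contains a fraction $y$ of a fine uniform grid and carries probability $q$ under $Z$. Up to the mesh, rounding to $S$ loses at most $(1-y)(1-q)$, while rounding to its complement loses at most $yq$. One of these is at most $1/4$.

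#### Algorithm Analysis

**Theorem 1.** *Under Assumption 1, for every $0<\delta\le1/4$, Algorithm 1 outputs a $(1/4+4\delta)$-portfolio of size $O(\delta^{-1/2}\log^4(1/\delta))$. The implied constant is absolute.*

The next theorem shows that both the constant $1/4$ and the exponent $1/2$ are optimal.

**Theorem 2.** *For $N\ge2$, let*
$$r_N=\frac1{4\cos^2(180^\circ/(N+2))}.$$
*Then $M(\epsilon)\ge N$ for every $\epsilon<r_N$. Moreover, for $\epsilon<1/4$, the portfolio size is unbounded even among one-step PMDPs, where every lottery over policies is itself a policy.*

**Corollary 1.** *$M(\epsilon)$ is finite if and only if $\epsilon>1/4$. For $0<\delta\le 1/4$,*
$$\tfrac32\delta^{-1/2}-3\ \le\ M(\tfrac14+\delta)\ \le\ O\big(\delta^{-1/2}\log^4(1/\delta)\big).$$

Thus the best guarantee from $m$ policies approaches $1/4$ at rate $m^{-2}$, up to logarithms, and never reaches it.

### 3.2 Tuning-Based Portfolio

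#### Algorithm Design

We next restrict the provider to policies that are optimal within a one-parameter family of preferences. Let $\Pi$ be finite, as it is after passing to a net, and write $C^*(\alpha)=\max_\pi C_\pi(\alpha)$.

> **Algorithm 2: Tuning-Based Portfolio**
> 1. For $j=1,\dots,m$, set $t_j=(m/(m+1))^j$.
> 2. Let $\alpha_j$ be the least level with $C^*(\alpha_j)\ge t_j$, or $1$ if there is none.
> 3. For each $j$, output a policy $\pi_j$ maximizing $C_\pi(\alpha_j)$.

#### Algorithm Analysis

**Theorem 3.** *(i) Algorithm 2 outputs a $(1+1/m)^{-m}$-portfolio.*

*(ii) For every $\epsilon<1/e$, there are a one-step PMDP and a preference $W$ for which every policy that is optimal for some CVaR level, or for some $W_k$ with $k\ge0$, has regret greater than $\epsilon$.*

For $m=1$, Theorem 3 gives one policy with regret $1/2$ for all users. This is optimal because $r_2=1/2$. As $m$ grows, however, tuning stalls at $1/e\approx0.368$. A bounded vote-based portfolio therefore has a better guarantee than the entire continuum of tuned policies.

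### 3.3 Cover-Based Portfolio

#### Algorithm Design

Below the threshold, the size must depend on how strongly a user can concentrate on rare environments. For preferences bounded by $K$, we divide the ranks into $O(\log K)$ dyadic windows. We group policies whose integrated quantile functions are close in every window, and keep one policy per group.

#### Algorithm Analysis

**Theorem 4.** *There is an absolute $\epsilon_0>0$ such that, for all $K\ge2$ and $0<\epsilon\le\epsilon_0$,*
$$\log M_K(\epsilon)=\Theta\Big(\frac1\epsilon\log\big(1+\sqrt{\epsilon\log K}\big)\Big),$$
*with absolute implied constants. The lower bound holds for one-step PMDPs.*

**Corollary 2.** *Let $\epsilon\le\epsilon_0$.*

*(i) With $n$ equally likely environments, there is an $\epsilon$-portfolio of size $(2+\epsilon\log n)^{O(1/\epsilon)}$.*

*(ii) Suppose $\mathbb D$ is uniform on a convex body of diameter one in $\mathbb R^d$, and every $J(\pi,\cdot)$ is 1-Lipschitz. Then there is an $\epsilon$-portfolio of size $\exp(O(\sqrt{d\log(1/\epsilon)/\epsilon}))$.*

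Both parts cover all preferences, including max-min robustness.

## 4 Related Work

The functional (1) is a dual utility in the sense of Yaari [5] and, up to sign, a spectral risk measure [6]. Representation (2) is standard in that literature.

The closest work concerns portfolios for ordered norms of cost vectors in $\mathbb R^n$. Chakrabarty and Swamy [3] obtain factor $1+\epsilon$ with $n^{O(1/\epsilon)}$ solutions. Applied to the costs $1-J$, this gives the bound quoted in Section 1. Gupta, Moondra and Singh [4] show that even factor $O(\log n)$ can require $n^{\Omega(1/\log\log n)}$ solutions, so the multiplicative problem has no constant threshold. They also show that portfolios for top-$k$ norms can fail for ordered norms, a qualitative precursor of Theorem 3(ii). Theorem 4 follows their approach of counting solutions rather than objectives, and uses Bronshtein's entropy bound [7].

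In RL, portfolios have been studied for generalized means [8] and for multi-objective alignment [9]. Another line of work chooses a small set of policies to cover the possible environments [10]. In our problem the environment stays hidden, and the choice depends only on the user.

Lemma 2 is the argument of Alon et al. [11] for majority tournaments, stated for general rules. Approximate domination in arbitrary elections is studied in [12, 13]. Slack $\delta$ there can require $\Omega(1/\delta)$ winners [12], so our smaller bound needs the special rules of Lemma 3. The recurrence behind $r_N$ is familiar from nontransitive dice [14, 15]. The constant $1/e$ arises from the equal-revenue distribution, as in minimax-regret pricing [16]. We know of no earlier work that identifies the threshold $1/4$ for portfolios.

## 5 Conclusion

We have shown that a bounded number of policies serves all users exactly when they tolerate regret above a quarter of the return range. Tuning the robustness degree does not reach this guarantee. Our results concern portfolio size, and we claim no efficient algorithm for large policy classes. The constant in Theorem 1 is not explicit, and a polylogarithmic gap remains in Corollary 1.

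## A Proofs of Theorems and Corollaries

### A.1 Theorem 1

For a finite $S\subset[0,1]$, let $\lfloor z\rfloor_S$ be the largest element of $S\cup\{0\}$ not exceeding $z$. For a random variable $Z\in[0,1]$, define the loss
$$\ell_Z(S)=\mathbb E[Z-\lfloor Z\rfloor_S].$$
A rule is *$\epsilon$-safe for $Z$* if every winning set has loss at most $\epsilon$. The proof uses three lemmas.

**Lemma 1.** *Let $Z=Q_\pi(U)$ with $U\sim W$. If $F_{\pi'}(s)\le F_\pi(s)$ for all $s\in S$, then $\mathcal E_W(\pi')\ge\mathcal E_W(\pi)-\ell_Z(S)$.*

*Proof.* If $s\in S$ and $s\le Z$, then $F_{\pi'}(s)\le F_\pi(s)\le U$, so $Q_{\pi'}(U)\ge s$. Hence $Q_{\pi'}(U)\ge\lfloor Z\rfloor_S$. Take expectations. ∎

**Lemma 2** (after [11])**.** *Under any rule $(V,\mathcal G)$, every finite set of policies has a dominating subset of size $O(|V|\log(2|V|))$.*

*Proof.* Let $\Gamma(\pi)$ consist of $\pi$ and the policies that beat it. For any $\pi,\pi'$, we have $\pi'\in\Gamma(\pi)$ or $\pi\in\Gamma(\pi')$. So two independent draws from any distribution satisfy $\Pr[\pi'\in\Gamma(\pi)]\ge1/2$. By the minimax theorem, some distribution gives every $\Gamma(\pi)$ mass at least $1/2$.

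The intersection of $\Gamma(\pi)$ with a fixed set of $t$ policies is determined by the position of $\pi$ relative to them in the $|V|$ rankings. There are at most $(2t+1)^{|V|}$ possibilities. The sets $\Gamma(\pi)$ therefore have VC dimension $O(|V|\log(2|V|))$.

By the net theorem [17], a set system of VC dimension $D$ has $O(D+1)$ points meeting every member of mass at least $1/2$. These points are dominating. ∎

**Lemma 3.** *For $0<\delta\le1/4$, there is a list of $O(\delta^{-1/2}\log^2(1/\delta))$ rules, each with $O(\log(1/\delta))$ levels, such that every $Z\in[0,1]$ has a $(1/4+3\delta)$-safe rule in the list.*

*Proof.* Put $\tau=10^{-5}$, $c=10^{-3}$, $v_1=1/2-\tau$ and $v_2=1-\tau$. Call $Z$ *critical* if
$$\Pr[|Z-\tfrac12|\le\tau]\ge\tfrac12-\tau\quad\text{and}\quad\Pr[Z\ge v_2]\ge\tfrac12-\tau .$$

**Part 1: non-critical variables.** We claim that there is an absolute $m$ with the following property. For every non-critical $Z$ and every partition $S\sqcup S'$ of $V=\{1/m,2/m,\dots,1\}$, one part has loss at most $1/4$.

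Suppose instead that there is a counterexample for every $m$, and let $m\to\infty$. A *run* is a maximal string of consecutive grid points in one part. Its length is its number of points divided by $m$. Let $Z'=\lfloor Z\rfloor_V$. Let $R$ be the length of the portion of its run up to and including $Z'$, with $R=0$ if $Z'=0$. Then
$$Z'-\lfloor Z\rfloor_S=R\,\mathbf 1[Z'\in S'],\qquad Z'-\lfloor Z\rfloor_{S'}=R\,\mathbf 1[Z'\in S].$$
Both right-hand sides have expectation greater than $1/4-1/m$.

Let $y,y'$ be the longest run lengths in $S,S'$, and let $q,q'$ be the probabilities that $Z'$ lies in $S,S'$. We have
$$yq>\tfrac14-\tfrac1m,\qquad y'q'>\tfrac14-\tfrac1m,\qquad y+y'\le1,\qquad q+q'\le1.$$
By the AM–GM inequality, $y+q$ and $y'+q'$ both tend to $1$. The identity $(y-q)^2=(y+q)^2-4yq$, and its primed version, then show that all four numbers tend to $1/2$.

Since $R\le1/2+o(1)$ and $\mathbb ER\ge1/2-2/m$, we get $R\to1/2$ in probability. The two longest runs start at $o(1)$ and $1/2+o(1)$, in some order, and the other runs have total length $o(1)$. Hence the law of $Z$ converges to the uniform law on $\{1/2,1\}$. So $Z$ is eventually critical, a contradiction.

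For this $m$, the sets of loss at most $1/4$ form a rule for each non-critical $Z$. We put all rules on $V$ in the list. Their number is an absolute constant.

**Part 2: levels for a critical variable.** Let $\Psi(s)=\Pr[s\le Z<0.6]$ and $a^\dagger=\max\{s:\Psi(s)\ge c\}$. The maximum exists by left continuity. At most $2\tau<c$ of the mass lies outside the two events defining criticality, so $|a^\dagger-1/2|\le\tau$.

Define $a_0=v_1$ and $a_{i+1}=a_i+\delta+(a_i-1/2)^2$. Let $a$ be the last term not exceeding $a^\dagger$, and put $\kappa=a(1-a)\ge0.24$. Then
$$\kappa+(a^\dagger-a)\le\tfrac14+\delta. \tag{3}$$
There are $O(\delta^{-1/2})$ possible values of $a$. Indeed, $O(\delta^{-1/2})$ terms lie within $\sqrt\delta$ of $1/2$, and $O(1+2^{-j}\delta^{-1/2})$ lie at distance between $2^j\sqrt\delta$ and $2^{j+1}\sqrt\delta$.

Let $G(b)=\{b\}\cup\{b-(3/2)^j\delta:j\ge0\}$. Rounding any $z\le b$ down to $G(b)$ loses at most $\delta+(b-z)/2$. Define
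$$V_1=(G(a)\cup\{0.2,v_1\})\cap[0.2,a],\qquad H=(G(1)\cup\{0.6,v_2\})\cap[0.6,1].$$
Let $w$ be the largest point of $H$ with $\Pr[Z\ge w]\ge c$, and put $V_2=H\cap[0.6,w]$. Note that $v_1\in V_1$ and $v_2\in V_2$.

Finally, let $x$ be the largest number in $\{0,\delta,2\delta,4\delta,\dots\}$ with $\Psi(a+x)\ge x$. Put $s^*=a+x<0.6$ and $V=V_1\cup\{s^*\}\cup V_2$. The size of $V$, and the numbers of possible values of $x$ and $w$, are each $O(\log(1/\delta))$.

**Part 3: mixed sets.** Call $S\subseteq V$ *mixed* if it contains $v_2$ and a point $v\in V_1$, or contains $v_1$ and a point $v\in V_2$. In the first case,
$$\mathbb E\lfloor Z\rfloor_S\ge v_2(\tfrac12-\tau)+v\Psi(v)\ge\tfrac12-2\tau+0.2c.$$
In the second case,
$$\mathbb E\lfloor Z\rfloor_S\ge v_1(1-2\tau)+(v-v_1)\Pr[Z\ge v]\ge\tfrac12-2\tau+0.1c.$$
Also $\mathbb EZ\le1-(1/2-\tau)^2\le3/4+\tau$. Since $3\tau<0.1c$, every mixed set has loss below $1/4$.

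**Part 4: the remaining partitions.** Suppose neither part of $V=S\sqcup S'$ is mixed. Then $v_1$ and $v_2$ lie in different parts, say $v_1\in S$ and $v_2\in S'$. This forces $V_1\subseteq S$ and $V_2\subseteq S'$, so there are at most two such partitions. We show that each satisfies
$$a\,\ell_Z(S)+(1-a)\,\ell_Z(S')\le\tfrac14+3\delta. \tag{4}$$

First leave out $s^*$, and consider
$$\Phi(z)=z-a\lfloor z\rfloor_{V_1}-(1-a)\lfloor z\rfloor_{V_2}.$$
There are four ranges.

- For $z<0.2$, we have $\Phi(z)=z\le\kappa$.
- For $0.2\le z\le a$, we have $\Phi(z)\le(1-a)z+a\big(\delta+\frac{a-z}2\big)\le\kappa+\delta$.
- For $a<z<0.6$, we have $\Phi(z)=\kappa+(z-a)$.
- For $z\ge0.6$, we have $\Phi(z)=\kappa-a(1-z)+(1-a)(z-\lfloor z\rfloor_{V_2})$.

If $w=1$, the last expression is at most $\kappa+\delta$. Otherwise, let $w^+$ be the successor of $w$ in $H$, so that $1-w\le\delta+\frac32(1-w^+)$. Then
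$$\Phi(z)\le\begin{cases}\kappa+\delta-0.24(1-w^+),&0.6\le z<w^+,\\ \kappa+\delta+(1-w^+),&z\ge w^+.\end{cases}$$
The first event has probability at least $0.49$, and the second has probability less than $c$. So the terms in $1-w^+$ contribute a non-positive amount to the expectation. In all cases,
$$\mathbb E\Phi(Z)\le\kappa+\delta+\int_0^{0.6-a}\Psi(a+y)\,dy.$$

Put $x'=\max\{2x,\delta\}$. The integrand is always at most $1$. It is below $c$ for $y>a^\dagger-a$, and it is below $x'$ for $y\ge x'$ by the maximality of $x$. The integral is therefore at most
$$(a^\dagger-a)+(c+0.6-a)x'\le(a^\dagger-a)+\delta+0.21x.$$
With (3), this gives $\mathbb E\Phi(Z)\le1/4+3\delta+0.21x$, which proves (4) when $x=0$.

Now let $x>0$. If $s^*\in S$, the left side of (4) is smaller than $\mathbb E\Phi(Z)$ by at least $ax\Pr[Z\ge0.6]\ge0.24x$. If $s^*\in S'$, it is smaller by $(1-a)s^*\Psi(s^*)\ge\kappa x\ge0.24x$. This proves (4).

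Let $\mathcal G$ contain all mixed sets and, from each remaining partition, a part of smaller loss. Then $(V,\mathcal G)$ is a $(1/4+3\delta)$-safe rule. It is determined by $a,x,w$ and two bits, which gives the stated length of the list. ∎

*Proof of Theorem 1.* Fix $W$, let $\pi$ maximize $\mathcal E_W$ over $\Pi_0$, and put $Z=Q_\pi(U)$. The regret of $\pi$ is at most $\delta$. Choose a safe rule for $Z$ by Lemma 3. Its dominating set contains either $\pi$ or a policy that beats $\pi$. By Lemma 1, that member has regret at most $1/4+4\delta$. Multiplying the bounds in Lemmas 2 and 3 gives the size. ∎

### A.2 Theorem 2 and Corollary 1

In a *one-step PMDP*, a policy chooses an action, receives a reward and stops. If every action's reward is non-decreasing in $p$, all policies order the environments alike. Each $\mathcal E_W$ is then linear in the action distribution.

**Lemma 4.** *Let $f_i:\{1,\dots,T\}\to[0,1]$ be finitely many non-decreasing functions, and let $B\ge2$ be an integer. There is a one-step PMDP with $n=B^{T-1}$ equally likely environments and the following property. For each distribution $\mu$ on $\{1,\dots,T\}$, there are a preference $W\le n$ and a distribution $\tilde\mu$ within total variation $1/B$ of $\mu$, such that every action $i$ has UOR metric $\mathbb E_{\tilde\mu}f_i$.*

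*Proof.* Number the environments $1,\dots,n$. *Tier* $t$ consists of those with $B^{t-2}<p\le B^{t-1}$, and action $i$ pays $f_i(t)$ there. The CVaR at level $B^{t-T}$ puts weight at least $1-1/B$ on tier $t$. Mix these preferences according to $\mu$. ∎

**Part 1: $N$ incompatible users.** Let $\vartheta=180^\circ/(N+2)$, and define
$$b_i=\frac{\sin((i+1)\vartheta)}{2\cos\vartheta\,\sin(i\vartheta)}=\frac{1+\tan\vartheta\cot(i\vartheta)}2,\qquad 1\le i\le N+1.$$
Then $1=b_1>\dots>b_{N+1}=0$. The identity $2\cos\vartheta\sin((i+1)\vartheta)=\sin(i\vartheta)+\sin((i+2)\vartheta)$ gives $b_i(1-b_{i+1})=r_N$.

Label the tiers $-N,\dots,N$. For $1\le i\le N$, set
$$f_i(t)=\begin{cases}0,&t<-i,\\ b_i,&-i\le t<i,\\ 1,&t\ge i.\end{cases}$$
Let $\mu_i$ put mass $1-b_{i+1}$ at $-i$ and mass $b_{i+1}$ at $i$. Under $\mu_i$, action $i$ has value $r_N+b_{i+1}$. An action $j<i$ has value $b_{i+1}$, and an action $j>i$ has value $b_j\le b_{i+1}$.

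By Lemma 4, we obtain $N$ users such that user $i$ prefers action $i$ to every other action by at least $r'=r_N-2/B$.

If $\epsilon<1/4$, fix $B$ so that $r'\ge(1/4+\epsilon)/2$ for all $N$. A policy of regret at most $\epsilon$ for user $i$ must play $i$ with probability at least $1-\epsilon/r'$. It therefore serves a number of users bounded independently of $N$. This proves the second assertion.

**Part 2: removing the benefit of randomization.** Fix a small $\eta>0$ and take discount $\gamma=1-\eta^2/4$. Let $s_1$ be the initial state, and add a state $s_2$. Give the original environments total probability $1/(N+1)$. For each action $j$, add a *test environment* of probability $1/(N+1)$, defined as follows.

- At $s_1$, action $j$ leads to $s_2$, and every other action stays at $s_1$.
- At $s_2$, action $j$ leads to $s_1$, and every other action ends the trajectory.
- Each step pays $1-\gamma$.

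The *pure policy* $i$, which plays $i$ at both states, has return $1$ in every test environment. Rescale the users' preferences to $[0,1/(N+1))$. Their values for the pure policies are then unchanged.

Suppose a policy gives two actions probability at least $\eta$ at $s_1$. One of them, say $j$, has probability at most $1/2$ at $s_2$. In test environment $j$, the expected lifetime is at most $2(1/\eta+1)\le4/\eta$, so the return is at most $\eta$. All $N$ users therefore value this policy at no more than $\eta$.

Any other policy plays some action $i$ at $s_1$ with probability at least $1-N\eta$. Its return exceeds that of pure policy $i$ by at most $N\eta$ in every environment.

In both cases, the regret is at least $r_N-2/B-N\eta$ for all but at most one user. Taking $B$ large and $\eta$ small proves that $M(\epsilon)\ge N$ for $\epsilon<r_N$. ∎

*Proof of Corollary 1.* We have $r_N=\frac14+\frac14\tan^2\vartheta>\frac14+\frac9{4(N+2)^2}$. Hence $M(1/4)=\infty$. Taking $N=\lfloor\frac32\delta^{-1/2}\rfloor-2$ gives the lower bound, which is trivial if $N<2$. The upper bound is Theorem 1 with parameter $\delta/4$. ∎

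### A.3 Theorem 3

**Part (i).** Let $Y=C^*(A)$, with $A$ as in (2). The user's optimal value is at most $\mathbb EY$. If $Y\ge t_j$, then $A\ge\alpha_j$ and so $C_{\pi_j}(A)\ge t_j$. Hence $R=\max_j\mathcal E_W(\pi_j)$ satisfies $\Pr[Y\ge t_j]\le R/t_j$ for every $j$. With $t_0=1$,
$$\mathbb EY\le t_m+\sum_{j=1}^m(t_{j-1}-t_j)\frac R{t_j}=t_m+R.$$
The regret is thus at most $t_m=(1+1/m)^{-m}$.

**Part (ii).** Apply Lemma 4 with $T\ge3$ and
$$f_i(t)=\frac iT\,\mathbf 1[t\ge i]\quad(1\le i\le T),\qquad f_0(t)=\frac{\max\{t-2,0\}}T.$$

Consider $W_k$ or the CVaR at level $\alpha>0$, and put $\lambda=k+1$ or $\lambda=1/\alpha$, respectively. The density of $U$ is at most $\lambda$, and $\mathbb EU\le1/\lambda$. Hence $U\in[B^{-1/2}/\lambda,\,B^{1/2}/\lambda)$ except with probability at most $2B^{-1/2}$.

These ranks lie in at most two consecutive tiers. If $t$ is the lower one, then $f_t-f_0\ge1/T$ on both. For $B$ large in terms of $T$, action $t$ is therefore strictly better than action $0$. At level $\alpha=0$, action $1$ is strictly better than action $0$. By linearity, none of the tuned optimal policies uses action $0$.

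Now let $Y\in[1/e,1]$ satisfy $\Pr[Y\ge y]=1/(ey)$ on that interval, so that $\mathbb EY=2/e$. Let $\mu$ be the law of $\lfloor TY\rfloor$. Then $\mathbb E_\mu f_i\le1/e$ for all $i\ge1$, while $\mathbb E_\mu f_0\ge2/e-3/T$. For the corresponding preference, every tuned policy has regret at least $1/e-3/T-2/B$. Take $T$ and then $B$ large. ∎

### A.4 Theorem 4

Write $L=\log K$. The claimed order is $\sqrt{L/\epsilon}$ when $\epsilon L\le1$, and $\epsilon^{-1}\log(1+\epsilon L)$ when $\epsilon L>1$.

**Part 1: upper bound.** We use Bronshtein's theorem [7]: for $0<\eta\le1$, the convex 1-Lipschitz functions $[0,1]\to[-1,1]$ can be divided into $\exp(O(\eta^{-1/2}))$ classes of diameter at most $\eta$ in the supremum norm.

Let $I_\pi(\alpha)=\int_0^\alpha Q_\pi(u)\,du$, $\Lambda=\lceil\log_2K\rceil$ and $\nu=\lfloor1/\epsilon\rfloor$. Put $\beta_{-1}=0$ and $\beta_j=2^{j-\Lambda}$ for $0\le j\le\Lambda$. First group the policies by the sequences
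$$q_j=\lfloor Q_\pi(\beta_j)/\epsilon\rfloor,\qquad c_j=\lfloor C_\pi(\beta_j)/\epsilon\rfloor\qquad(0\le j\le\Lambda).$$
Both are non-decreasing with values in $\{0,\dots,\nu\}$, so there are at most $\binom{\Lambda+1+\nu}{\nu}^2$ groups.

Fix a group, and set $q_{-1}=0$ and $d_j=q_j-q_{j-1}$. On $[\beta_{j-1},\beta_j]$, the function
$$I_\pi(\alpha)-\epsilon c_j\beta_j-\epsilon q_{j-1}(\alpha-\beta_j)$$
is convex, has slope in $[0,\epsilon(d_j+1)]$, and has absolute value at most $\epsilon(d_j+1)\beta_j$. If $d_j=0$, any two such functions are within $2\epsilon\beta_j$. Otherwise, rescaling and applying Bronshtein's theorem divides them into $\exp(O(\sqrt{d_j}))$ classes of that diameter.

Refine the group in this way in every window. Two policies in the same final class satisfy
$$|I_\pi(\alpha)-I_{\pi'}(\alpha)|\le4\epsilon\max\{\alpha,1/K\}\quad\text{for all }\alpha.$$
By (2), their UOR metrics differ by at most $4\epsilon\,\mathbb E[1+1/(KA)]\le8\epsilon$. Keeping one policy per class gives
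$$\log M_K(8\epsilon)\le2\log\binom{\Lambda+1+\nu}{\nu}+O\Big(\min\big\{\nu,\sqrt{(\Lambda+1)\nu}\big\}\Big),$$
because the $d_j$ are non-negative integers with sum at most $\nu$. Finally, use
$$\log\binom{a+b}b\le\min\big\{2\sqrt{ab},\ b\log(e(1+a/b))\big\}$$
and $\Lambda+1=\Theta(L)$, and replace $\epsilon$ by $\epsilon/8$.

**Part 2: a counting step.** Both lower bounds index actions and users by words $\sigma\in\{1,\dots,N\}^m$, with $N\ge2$. They have the following property.

> (∗) A policy of regret at most $\epsilon$ for user $\sigma$ draws an action whose expected Hamming distance from $\sigma$ is at most $m/16$.

Given a policy, let $\hat\sigma$ consist of its most likely symbol in each coordinate. Wherever $\sigma$ differs from $\hat\sigma$, the drawn action differs from $\sigma$ with probability at least $1/2$. So every user it serves is within distance $m/8$ of $\hat\sigma$. By the binary entropy bound, there are at most $2^{0.55m}N^{m/8}\le N^{3m/4}$ such words. Hence (∗) forces at least $N^{m/4}$ policies.

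**Part 3: lower bound for $\epsilon L\le1$.** Let $N=2$, $m=\lfloor\sqrt{L/\epsilon}/160\rfloor$ and $h=\min\{1,L/(2m)\}$. For small $\epsilon_0$ we have $m\ge1$. These choices give $h/(10m)\ge16\epsilon$.

Let $p$ be uniform on $[0,1)$, and consider the windows
$$[e^{-(2m-i+1)h},\,e^{-(2m-i)h}),\qquad i=1,\dots,2m.$$
They all lie in $[1/K,1)$, and rewards are zero below them. In window $i$, an action has one of two forms.

- It is *flat* if it pays $(i-\frac12)/(2m)$ throughout.
- It is *split* if it pays $(i-1)/(2m)$ on the left half and $i/(2m)$ on the right half.

Rewards are non-decreasing in $p$, and the two forms have the same integral over the window. So the CVaR at a window's midpoint depends only on the form in that window. It is larger for the flat form by $\tanh(h/2)/(4m)\ge h/(10m)$.

A word $\sigma$ selects one window from each of the $m$ consecutive pairs. Action $\sigma$ is flat exactly in the selected windows. User $\sigma$ averages the CVaRs at their midpoints, so $W\le K$. An action at Hamming distance $D$ from $\sigma$ costs this user at least $16\epsilon D/m$. Thus (∗) holds, and $\log M_K(\epsilon)=\Omega(\sqrt{L/\epsilon})$.

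**Part 4: lower bound for $\epsilon L>1$.** Let $m=\lfloor1/(128\epsilon)\rfloor$, $N=\lfloor L/(17m)\rfloor\ge6\epsilon L$ and $B=256$. Apply Lemma 4 with $m$ consecutive groups of $2N+1$ tiers. Its preferences are bounded by $B^{3mN}\le K$.

Take $f_i$ and $\mu_i$ from Section A.2. On group $j$, action $\sigma$ pays $(j-1+f_{\sigma_j})/m$, and user $\sigma$ places the measure $\mu_{\sigma_j}/m$. Under these weights, each wrong symbol costs at least $r_N/m^2\ge1/(4m^2)$.

Any two actions differ pointwise by at most $1/m$. Replacing $\mu$ by $\tilde\mu$ therefore changes their value difference by at most $2/(Bm)$. So an action at Hamming distance $D$ costs at least
$$\frac1{4m}\Big(\frac Dm-\frac1{32}\Big).$$
Since $4m\epsilon\le1/32$, property (∗) holds. Hence $\log M_K(\epsilon)\ge\frac m4\log N=\Omega(\epsilon^{-1}\log(1+\epsilon L))$. ∎

### A.5 Corollary 2

For (i), every $Q_\pi$ is constant on the intervals $[(i-1)/n,i/n)$. Averaging $W$ over these intervals preserves all UOR metrics and gives a preference bounded by $n$. Apply Theorem 4 with $K=\max\{n,2\}$.

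For (ii), shrink the body by the factor $v^{1/d}$ about a minimizer of $J(\pi,\cdot)$. The resulting subset has probability $v$, and returns on it exceed the minimum by at most $v^{1/d}$. Letting $v\downarrow u$ gives $Q_\pi(u)\le Q_\pi(0)+u^{1/d}$.

Replacing $A$ by $\max\{A,(\epsilon/4)^d\}$ in (2) therefore changes every UOR metric by at most $\epsilon/4$. Apply Theorem 4 with regret $\epsilon/2$ and $K=(4/\epsilon)^d$, and use $\log(1+x)\le x$. ∎
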